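\documentclass{amsart}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\title[Exact conditions in the SLLN for $L$-statistics]
{Necessary and Sufficient Conditions in the Strong Law of Large Numbers for $L$-statistics with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We find a series whose convergence is necessary and sufficient for
$L$-statistics to obey the strong law of large numbers for all stationary
ergodic sequences with a given marginal distribution. The test applies to
weighted $L_q$-classes of scores and, for monotone kernels, to every
integrable score function. It remains sufficient for identically
distributed $\varphi$-mixing sequences, with no condition on the mixing rate.
\end{abstract}

\maketitle

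\section{Introduction}
Let $X_{n:1}\le\dots\le X_{n:n}$ be the order statistics of the first $n$
terms of a sequence $X_1,X_2,\dots$ of random variables, each with
distribution function $F$. We study the $L$-statistics
\begin{equation}\label{L}
L_n=\frac1n\sum_{i=1}^nc_{ni}h(X_{n:i}),\qquad
c_{ni}=n\int_{(i-1)/n}^{i/n}J_n(t)\,dt,
\end{equation}
with a measurable {\it kernel} $h$ and integrable {\it scores} $J_n$. Every
array of weights $c_{ni}$ has this form, since $J_n$ may be a step function.
The weights are {\it regular} if $J_n\equiv J$. Put $H=h\circ F^{-1}$, where
$F^{-1}(t)=\inf\{x:F(x)\ge t\}$, and $\mu_n=\int_0^1J_nH\,dt$.

Our purpose is to determine exactly when the strong law of large numbers
(SLLN) holds for \eqref{L} with ergodic data. For independent data, van Zwet
\cite{zwet} proved it under a H\"older-type condition. Aaronson et al.\
\cite{aar} and Gilat and Helmers \cite{gilat} treated stationary ergodic
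sequences. Baklanov \cite{bakl} proved that $L_n-\mu_n\to0$ a.s.\ for step
scores under either of the conditions

(i) $H$ is continuous on $[0,1]$ and $\sup_n\|J_n\|_1<\infty$;

(ii) $H\in L_p$ and $\sup_n\|J_n\|_q<\infty$, where $1\le p<\infty$, $1/p+1/q=1$.

\noindent His data are either stationary and ergodic, or $\varphi$-mixing with
$\sum_n\varphi^{1/2}(2^n)<\infty$. Later work on risk measures replaced $L_p$
by Orlicz spaces; see \cite{delb} for independent and \cite{ksz,gao} for
ergodic data. Z\"ahle \cite{zahle} considered $\alpha$-mixing data. All these
conditions are sufficient ones. For independent data, Mason \cite{mason}
characterized the SLLN for certain classes of scores, and Norvai\v{s}a
\cite{norv} gave sufficient as well as necessary conditions for regular
weights. We know of no earlier characterization for ergodic data.

Theorem~1 replaces (ii) by a weighted condition which is necessary and
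sufficient; (ii) is the case of a constant weight. Theorem~2 settles the case
of regular weights and monotone kernels completely: $F$ is arbitrary, and $J$
is any integrable function, of any sign. Theorem~3 carries the positive
statements over to $\varphi$-mixing sequences and removes the mixing rate from
\cite{bakl}. Theorem~4 gives the exact condition for a class of statistics of
sequences that are $\varphi$-mixing in both time directions. It shows that the
ergodic criterion differs from the independent one, even for bounded scores.

An auxiliary result is Kolmogorov's SLLN for nonstationary $\varphi$-mixing
sequences with an arbitrary mixing rate.

\section{Notations and Results}
\subsection{Assumptions and notations}
Let $\zeta_i$ be independent uniform variables on $(0,1)$, independent of
$\{X_i\}$, and set $U_i=F(X_i-)+\zeta_i(F(X_i)-F(X_i-))$. As is well known,
$U_i$ is uniform and $X_i=F^{-1}(U_i)$ a.s. Adjoining an independent i.i.d.\
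sequence preserves stationarity and ergodicity, and does not increase the
mixing coefficients defined below. So $\{U_i\}$ inherits our dependence
assumptions. Let $G_n$ be the empirical distribution function of
$U_1,\dots,U_n$, let $T_n=G_n^{-1}$, and let $H_n=H\circ T_n$. Then
$$
L_n=\int_0^1J_nH_n\,dt\quad\mbox{a.s.}
$$

Put $I_k=(2^{-k-1},2^{-k}]$, $k\ge1$. For $g\in L_1$ and a locally integrable
function $K\ge0$ on $(0,1)$, define
$$
\Psi(t)=\max_{0\le s\le t}\Big|\int_0^sg(u)\,du\Big|,\quad
a_j=\Psi(2^{-j})-\Psi(2^{-j-1}),\quad b_k=2^{k+1}\int_{I_k}K\,dt,
$$
\begin{equation}\label{test}
r_k=\max_{1\le j\le k}2^{j-k}\min\{1,a_jb_k\},\qquad S_0(g,K)=\sum_{k\ge1}r_k.
\end{equation}
This series concerns the endpoint $0$. With $\check f(t)=f(1-t)$, our test
quantity is
$$
S(g,K)=S_0(g,K)+S_0(\check g,\check K).
$$

Let $1\le p<\infty$ and $1/p+1/q=1$. Given a nonnegative $w\in L_p$, call the
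scores {\it $w$-admissible} if
$$
J_n=wu_n,\qquad\sup_n\|u_n\|_q<\infty.
$$
The integrals $\mu_n$ exist for all such scores if and only if $wH\in L_p$.
We use two alternative assumptions.\vspace{2mm}

(A) $H$ is monotone (and $w$ is arbitrary).

(B) $w>0$, and there is $C\ge1$ such that $w(s)\le Cw(t)$ and
$\check w(s)\le C\check w(t)$ whenever $s,t\in(0,1/2]$ and $s\le2t$ (and $H$ is
arbitrary).\vspace{2mm}

\noindent Under (B), $w$ is bounded, and it is bounded away from zero on compact
subsets of $(0,1)$. An example is $w(t)=t^\gamma(1-t)^{\gamma'}$ with
$\gamma,\gamma'\ge0$.

\subsection{SLLN for stationary ergodic sequences}
We begin with arbitrary arrays of weights.

\begin{theorem}
Let $w\in L_p$ and $wH\in L_p$, and assume {\rm(A)} or {\rm(B)}.

{\rm(a)} If $S(w^p,|H|^p)<\infty$, then $\|w(H_n-H)\|_p\to0$ a.s.\ for every
stationary ergodic sequence with marginal $F$. Consequently,
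$$
L_n-\mu_n\to0\quad\mbox{a.s.}
$$
for all $w$-admissible scores.

{\rm(b)} If $S(w^p,|H|^p)=\infty$, then there are $w$-admissible scores and a
stationary ergodic sequence with marginal $F$ such that
$\limsup_n|L_n-\mu_n|=\infty$ with positive probability.
\end{theorem}

\textsc{Remark 1.} For $w\equiv1$ we have $2^{j-k}a_jb_k=\int_{I_k}|H|^p\,dt$.
Hence $S(1,|H|^p)\le\E|h(X_1)|^p$, and part (a) contains the SLLN under (ii).
For ergodic sequences we add nothing to the limiting case (i).

More generally, suppose that $a_j\asymp2^{-\beta j}$ as $j\to\infty$, with
$\beta\ge1$. Then
\begin{equation}\label{power}
S_0(g,K)<\infty\quad\Longleftrightarrow\quad\sum_k2^{-k}b_k^{1/\beta}<\infty.
\end{equation}
To bound $r_k$ from above, use $\min\{1,x\}\le x^{1/\beta}$. To bound it from
below when $b_k$ is large, take $2^j\asymp\min\{2^k,b_k^{1/\beta}\}$. For
$w(t)=(t(1-t))^\gamma$, $\gamma\ge0$, this applies with $\beta=1+\gamma p$ to
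every kernel. If $H$ is monotone, the test becomes
$\E|h(X_1)|^{p/(1+\gamma p)}<\infty$; compare \cite{mason} for independent data.
\vspace{2mm}

For regular weights the same series also accounts for cancellation between
positive and negative weights. The integrability of $JH$ is not assumed.

\begin{theorem}
Let $H$ be monotone and $J_n\equiv J\in L_1$.

{\rm(a)} If $S(J,|H|)<\infty$, then $\mu=\int_0^1JH\,dt$ converges as an improper
integral, and $L_n\to\mu$ a.s.\ for every stationary ergodic sequence with
marginal $F$.

{\rm(b)} If $S(J,|H|)=\infty$, then there is a stationary ergodic sequence with
marginal $F$ such that $L_n-d_n$ is not bounded in probability for any choice of
constants $d_n$.
\end{theorem}

\textsc{Remark 2.} In particular, the weak law for all stationary ergodic
sequences with marginal $F$ is equivalent to the strong law for all of them.

If $J\ge0$ and $|H|$ are nonincreasing on $(0,1/2]$, then
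$r_k=\min\{1,a_kb_k\}$, and the test at $0$ reduces to
$\int_0^{1/2}J|H|\,dt<\infty$. This is the case of spectral risk measures,
treated by Orlicz space methods in \cite{delb,gao}. In general, the
integrability of $JH$ is neither sufficient (see Remark~3) nor necessary.
For instance, let $h(x)=x$ and $J(t)=\sin(1/t)$. Then
$\int_0^tJ\,ds=t^2\cos(1/t)+O(t^3)$, so $\Psi(t)\sim t^2$. By \eqref{power}, the
SLLN holds for all stationary ergodic sequences if and only if
$\E(X_1^-)^{1/2}+\E X_1^+<\infty$.

\subsection{SLLN for $\varphi$-mixing sequences}
Write $\mathcal F_a^b=\sigma(X_i:a\le i\le b)$. Let $\varphi(n)$ be the supremum
of $|\P(B|A)-\P(B)|$ over all $k\ge1$ and all events $A\in\mathcal F_1^k$,
$B\in\mathcal F_{k+n}^\infty$ of positive probability. Let $\varphi^*(n)$ be
the corresponding supremum of $|\P(A|B)-\P(A)|$. By $\varphi$-mixing we mean
$\varphi(n)\to0$. Stationarity is not assumed in this subsection.

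\begin{theorem}
Parts {\rm(a)} of Theorems~1 and~2 hold for every $\varphi$-mixing sequence
with common distribution function $F$. For every such sequence,
$L_n-\mu_n\to0$ a.s.\ also under {\rm(i)}.
\end{theorem}

The theorem rests on the following lemma, which is used in \cite{bakl} under
the condition $\sum_n\varphi^{1/2}(2^n)<\infty$. Its proof combines known
devices, and we claim no priority for it.

\begin{lemma}
If $\{X_n\}$ is $\varphi$-mixing and identically distributed, and
$\E|f(X_1)|<\infty$, then $n^{-1}\sum_{i\le n}f(X_i)\to\E f(X_1)$ a.s.
\end{lemma}

We do not determine the exact condition for the class of all $\varphi$-mixing
sequences. The next theorem gives one when the mixing is two-sided, as it is
for independent and finitely dependent sequences. Put
$\psi(t)=\int_0^{\min\{t,1\}}J\,ds$.

\begin{theorem}
Let $\{X_n\}$ be identically distributed, with $\varphi(n)+\varphi^*(n)\to0$. Let
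$H\ge0$ be nonincreasing, let $J_n\equiv J\ge0$ be integrable, and suppose that
\begin{equation}\label{side}
\int_0^1J(t)H(t/\lambda)\,dt<\infty\quad\mbox{for all }\lambda\ge1.
\end{equation}
Then $L_n\to\int_0^1JH\,dt$ a.s.\ if and only if
\begin{equation}\label{max}
\sum_{n\ge1}\P\big(\psi(1/n)h(X_1)>\varepsilon\big)<\infty
\quad\mbox{for all }\varepsilon>0.
\end{equation}
\end{theorem}

\textsc{Remark 3.} The condition $S(J,H)<\infty$ implies \eqref{side} by
\eqref{diag} below, and then it implies \eqref{max} by Theorems~3 and~4. The
converse fails. Let $H=2^k/(k\log k)$ on $I_k$, $k\ge3$, and $H=0$ elsewhere.
Let $J$ be the indicator of $\bigcup_{m\ge3}I_{j_m}$, where
$j_m=\lfloor m\log_2m\rfloor$.

We have $\int_0^1JH\,dt=\sum_m(2j_m\log j_m)^{-1}<\infty$ and $H(t/2)\le2H(t)$
near $0$, so \eqref{side} holds. Next,
$\P(h(X_1)>y)\asymp(y\log y\log\log y)^{-1}$, and $\psi(1/n)\le2^{-j_m}$ for
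$2^{j_{m-1}+1}<n\le2^{j_m+1}$. These $n$ contribute $O((j_m\log j_m)^{-1})$ to
the series in \eqref{max}, which therefore converges.

On the other hand, $j_{m+1}-j_m=\log_2m+O(1)$. Thus $a_{j_m}b_k<1$ for
$j_m\le k<j_{m+1}$ and large $m$. It follows that $r_k\ge(2k\log k)^{-1}$ for
large $k$, and $S(J,H)=\infty$. So this statistic obeys the SLLN for independent
data, yet it is not bounded in probability for some stationary ergodic data with
the same marginal.

\section{Proofs}
Replacing $U_i,H,J_n,w$ by $1-U_i,\check H,\check J_n,\check w$ changes neither
$L_n$, nor $\mu_n$, nor the hypotheses of Theorems~1 and~2. It is therefore
enough to examine the endpoint $0$, and in parts (b) we may assume $S_0=\infty$.
In parts (b) we construct $\{U_i\}$ and set $X_i=F^{-1}(U_i)$. In parts (a) we
use only one property of the data:
\begin{equation}\label{K}
\int_0^1f(T_n)\,ds=\frac1n\sum_{i=1}^nf(U_i)\to\int_0^1f\,dt\quad
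\mbox{a.s., for each }f\in L_1.
\end{equation}
It holds by the ergodic theorem. It implies that $G_n(t)\to t$ and
$T_n(t)\to t$ uniformly, a.s.

\subsection{Proof of Theorem 1}
The first lemma is known; see \cite{zwet} and \cite[Lemma~3]{bakl}.

\begin{lemma}
Assume \eqref{K}. Suppose either that $w\in L_p$ and $f$ is bounded and a.e.\
continuous, or that $w$ is bounded and $f\in L_p$. Then
$\|w(f\circ T_n-f)\|_p\to0$ a.s.
\end{lemma}

\textsc{Proof.} The first case follows by dominated convergence. In the second,
approximate $f$ in $L_p$ by a function $f_\varepsilon$ continuous on $[0,1]$.
Apply the first case to $f_\varepsilon$, and note that
$\|(f-f_\varepsilon)\circ T_n\|_p\to\|f-f_\varepsilon\|_p$ a.s.\ by \eqref{K}.
\qed\vspace{2mm}

The next lemma controls the extreme order statistics. Its first step is a
weighted Glivenko--Cantelli bound of the kind used by Wellner \cite{well}.
Since $r_{j+d}\ge2^{-d}\min\{1,a_jb_{j+d}\}$, the condition $S_0(g,K)<\infty$ gives
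\begin{equation}\label{diag}
\sum_ja_jb_{j+d}<\infty\quad\mbox{for each integer }d\ge0.
\end{equation}

\begin{lemma}
Assume \eqref{K} and $S_0(g,K)<\infty$. Suppose either that $K$ is monotone near
$0$, or that $g=w^p$ with $w$ as in {\rm(B)} and $gK\in L_1$. Then
$$
\lim_{\delta\to0}\limsup_{n\to\infty}\int_0^\delta K(T_n)\,d\Psi=0\quad\mbox{a.s.}
$$
\end{lemma}

\textsc{Proof.} Let $\delta=2^{-m}\le1/4$. Eventually $T_n(\delta)\le2\delta$, so
\eqref{K} gives
\begin{equation}\label{small}
\limsup_n\int_0^\delta f(T_n)\,ds\le\int_0^{2\delta}f\,dt\quad
\mbox{a.s., for each nonnegative }f\in L_1.
\end{equation}
The function $\alpha(t)=\sum_k2^kr_k\I\{t\le2^{1-k}\}$ is nonincreasing and
integrable. Take $\delta$ so small that $\int_0^{2\delta}\alpha\,dt<1/4$. Then
a.s., for all large $n$ and all $s\le\delta$,
$$
s\,\alpha(T_n(s))\le\int_0^s\alpha(T_n(u))\,du<1/4.
$$
Fix such $n$ and $s$, and write $t=T_n(s)$. If $j\le k$, $s>2^{-j-2}$ and
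$t\le2^{1-k}$, then
$$
2^j\min\{1,a_jb_k\}\le2^kr_k\le\alpha(t)<2^j.
$$
The minimum is thus less than $1$, and so for such $j$ and $k$
\begin{equation}\label{key}
2^ja_jb_k\le2^kr_k\le\alpha(t).
\end{equation}

Suppose that $K$ is monotone on $(0,2\delta]$. If it is nondecreasing, it is
bounded there, and the claim follows from $\Psi(0+)=0$. Let it be nonincreasing.
Take $j\ge m$ and $s\in I_{j+1}$, and define $k$ by $t\in I_{k-1}$. If $k\ge j$,
then $K(t)\le b_k$ and \eqref{key} give $2^ja_jK(t)\le\alpha(t)$. If $k<j$, then
$K(t)\le b_j$. As $K(T_n)$ is nonincreasing on $(0,\delta]$, we get
$$
\int_{I_j}K(T_n)\,d\Psi\le2^{j+2}a_j\int_{I_{j+1}}K(T_n)\,ds
\le4\int_{I_{j+1}}\alpha(T_n)\,ds+a_jb_j.
$$
Sum over $j\ge m$ and apply \eqref{diag} and \eqref{small}.

In the second case $d\Psi=g\,ds$, and $g\le C^p2^{j+1}a_j$ on $I_j$. Put
$f=2^{k+1}r_kK/b_k$ on those $I_k$ with $b_k>0$, and $f=0$ elsewhere. Then
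$\int_0^1f\,dt\le\sum_kr_k$. Let $s\in I_j$ and $t\in I_k$. If $k<j$, then
$g(s)\le C^pg(t)$. If $k\ge j$ and $b_k>0$, then $g(s)K(t)\le C^pf(t)$ by
\eqref{key}. If $b_k=0$, then a.s.\ $K$ vanishes at all sample points in $I_k$.
In every case
$$
g(s)K(T_n(s))\le C^p(gK+f)(T_n(s)),
$$
and \eqref{small} completes the proof.\qed\vspace{2mm}

To prove part (a), apply Lemma~2 to $f=H\I_{[\delta/2,1-\delta/2]}$. For large
$n$ we have $f\circ T_n-f=H_n-H$ on $[\delta,1-\delta]$, so
$\int_\delta^{1-\delta}w^p|H_n-H|^p\,dt\to0$ a.s. The two end intervals are
negligible as $\delta\to0$, by $wH\in L_p$ and Lemma~3 with $g=w^p$, $K=|H|^p$.
Finally, $|L_n-\mu_n|\le\|u_n\|_q\|w(H_n-H)\|_p$.

For part (b) we build an ergodic sequence which behaves over long stretches as
though it had a different marginal. (For ergodic counterexamples in the
theory of $U$-statistics, see \cite{aar}.) Let $Z=(\eta,\delta]$, where
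$0<\eta<\delta<1$. A {\it perturbation on $Z$} is a random distribution function
$R$ such that $R(t)=t$ on $[0,\eta]\cup[\delta,1]$ and $t\mapsto\E R(t)$ is
Lipschitz with constant $12$. Then $R^{-1}$ maps $Z$ into $Z$ and fixes all other
points of $(0,1)$. Let $V_1,V_2,\dots$ be independent uniform variables,
independent of all perturbations. Denote by $L_n[R]$ the statistic $L_n$ computed
from the sample $U_i=R^{-1}(V_i)$.

\begin{lemma}
Fix the scores $J_n$. For $m\ge1$, let $R_m$ and $R_m'$ be perturbations on
$Z_m$, where the intervals $Z_m$ are disjoint. Let $\mathcal N_m$ be finite sets
of indices such that
\begin{equation}\label{sep}
\P\Big(\max_{n\in\mathcal N_m}|L_n[R_m]-L_n[R_m']|\ge2m\Big)\ge\frac12.
\end{equation}
Then there is a stationary ergodic sequence of uniform variables $U_i$ such that,
for all constants $d_n$ and all $m$,
$$
\P\Big(\max_{n\in\mathcal N_m}|L_n-d_n|\ge m\Big)\ge\frac1{96}.
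$$
\end{lemma}

\textsc{Proof.} By the Lipschitz bound,
$$
R_m''(t)=\frac{24t-\E R_m(t)-\E R_m'(t)}{22},\qquad0\le t\le1,
$$
is a continuous distribution function, equal to $t$ outside $Z_m$. Let $\Pi_m$ be
the mixture of the laws of $R_m$, $R_m'$, $R_m''$ with weights $1/24$, $1/24$,
$22/24$. Its mean is the uniform distribution function.

Let $\{R_{m,i}\}_{i\ge1}$ be the stationary Markov chain which at each step is
redrawn from $\Pi_m$ with probability $(2\max\mathcal N_m)^{-1}$, and otherwise
stays unchanged. Take these chains independent of each other and of $\{V_i\}$.
Put $U_i=R_{m,i}^{-1}(V_i)$ if $V_i\in Z_m$, and $U_i=V_i$ if $V_i$ lies in no
$Z_m$. By the choice of $\Pi_m$, each $U_i$ is uniform. Each chain is mixing in
the sense of ergodic theory, and so is a countable product of mixing systems.
Hence $\{U_i\}$ is stationary and ergodic.

Fix $m$. With probability at least $1/2$, the $m$th chain is not redrawn up to
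time $\max\mathcal N_m$. This event is independent of $R_{m,1}$, of $\{V_i\}$ and
of the other chains. The observations lying in $Z_m$ occupy the same set of ranks
in the samples $\{U_i\}$ and $\{V_i\}$. So on this event
$L_n=L_n[R_{m,1}]+Y_n$ for $n\in\mathcal N_m$, where
$$
Y_n=\frac1n\sum_{i:\,V_{n:i}\notin Z_m}c_{ni}\big(H(U_{n:i})-H(V_{n:i})\big)
$$
depends only on $\{V_i\}$ and the other chains. Take $(R_m,R_m')$ independent of
these. The probability to be estimated is at least
$$
\frac1{48}\Big[\P\Big(\max_{n\in\mathcal N_m}|L_n[R_m]+Y_n-d_n|\ge m\Big)
+\P\Big(\max_{n\in\mathcal N_m}|L_n[R_m']+Y_n-d_n|\ge m\Big)\Big].
$$
The union of these two events contains the event in \eqref{sep}.\qed

\begin{lemma}
Let $S_0(g,K)=\infty$, $l\ge1$ and $M>0$. There are a finite set $\Lambda$ of
indices, integers $j(k)\in[l+4,k]$, and random variables $\xi_k\in\{0,1\}$,
$k\in\Lambda$, with the following properties: $\E\xi_k=2^{j(k)-k-1}$; the numbers
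$j(k)$ with $\xi_k=1$ are distinct; and
$$
\P(W\ge M)\ge3/4,\quad\mbox{where }W=\sum_{k\in\Lambda}\xi_ka_{j(k)}b_k.
$$
Moreover, $K$ is unbounded near $0$.
\end{lemma}

\textsc{Proof.} Let $j(k)$ attain the maximum in \eqref{test}. The terms $r_k$
with $j(k)<l+4$ have a finite sum. Hence we may choose $\Lambda$ among the other
indices with $\sum_{k\in\Lambda}r_k$ arbitrarily large. Independently for each
$j$, select at most one $k\in\Lambda$ with $j(k)=j$, giving $k$ probability
$2^{j-k-1}$. This is possible since $\sum_{k\ge j}2^{j-k-1}=1$. Let $\xi_k$
indicate that $k$ is selected.

The variable $\sum_k\xi_k\min\{1,a_{j(k)}b_k\}\le W$ is a sum over $j$ of
independent variables with values in $[0,1]$. Its mean is
$\frac12\sum_{k\in\Lambda}r_k$, and its variance is at most its mean.
Chebyshev's inequality gives the bound on $W$. The last claim follows from
$S_0(g,K)\le2\sup_kb_k\sum_ja_j$.\qed\vspace{2mm}

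We now prove part (b). Let $g=w^p$ and $K=|H|^p$. Suppose that steps
$1,\dots,m-1$ of the construction are complete. Choose $l$ so that $(0,2^{-l}]$
misses $Z_1,\dots,Z_{m-1}$. Under (A), require also that $K$ be nonincreasing on
$(0,2^{-l}]$; this is possible because $K$ is unbounded near $0$. Apply Lemma~5,
with $M$ to be chosen. Put $v_k=2^{k+1}\I_{I_k}$ and
$$
\rho=1+\sum_{k\in\Lambda}\xi_k2^{-j(k)}(v_k+v_{k+1}-2v_l),\qquad
R(t)=\int_0^t\rho\,ds.
$$
Then $\rho\ge1-2^{l+2}\sum_{j\ge l+4}2^{-j}=1/2$ and $\E\rho\le4$. So $R$ is a
piecewise linear homeomorphism of $[0,1]$, and a perturbation on
$Z_m=(2^{-\max\Lambda-2},2^{-l}]$.

Suppose that $\xi_k=1$, and let $j=j(k)$. Then $R(2^{-k-1})\ge2^{-j}$, and
$\rho\ge2^{k+1-j}$ on $I_k$. Under (A) we have $K\circ R^{-1}\ge b_k$ on $I_j$,
so that $\int_{I_j}g\,K(R^{-1})\,ds\ge a_jb_k$. Under (B) we have
$g\circ R\ge C^{-p}2^{j+1}a_j$ on $I_k$, so that
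$$
\int_{R(I_k)}g\,K(R^{-1})\,ds=\int_{I_k}g(R)K\rho\,dt\ge C^{-p}a_jb_k.
$$
In both cases the domains of integration are disjoint for different selected
$k$. Hence, with $C=1$ under (A), the function $\Delta=H\circ R^{-1}-H$ satisfies
$$
\|w\Delta\|_p\ge C^{-1}W^{1/p}-\|wH\|_p.
$$
Choose $M$ so large that $\P(\|w\Delta\|_p>2m)\ge3/4$.

The function $\Delta$ has finitely many realizations $f$, all vanishing outside
$Z_m$. They are bounded and a.e.\ continuous under (A), and they belong to $L_p$
under (B). For each $f$ with $\|wf\|_p>2m$, take $u_f$ with $\|u_f\|_q=1$ and
$\int_0^1wu_ff\,dt=\|wf\|_p$. Let $R_m=R$ and $R_m'(t)=t$. If $J_n=wu_f$, then on
$\{\Delta=f\}$
$$
L_n[R_m]-L_n[R_m']=\int_0^1w(s)u_f(s)f(V_{n:\lceil ns\rceil})\,ds.
$$
By Lemma~2 this integral tends to $\|wf\|_p$ a.s. Choose distinct indices $n(f)$,
not used at earlier steps, at which it exceeds $2m$ with probability at least
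$2/3$. Set $J_{n(f)}=wu_f$, and let $\mathcal N_m$ consist of these indices.
Since $\Delta$ is independent of $\{V_i\}$, \eqref{sep} holds.

Put $J_n=0$ for the indices that are never used. The scores are $w$-admissible.
For the sequence of Lemma~4, the events
$\{\max_{n\in\mathcal N_m}|L_n-\mu_n|\ge m\}$ occur infinitely often with
probability at least $1/96$. Theorem~1 is proved.

\subsection{Proof of Theorem 2}
Here $g=J$, $K=|H|$ and $\Psi(t)=\max_{s\le t}|\psi(s)|$.

(a) By Lemma~2, $\int_\delta^{1-\delta}J(H_n-H)\,dt\to0$ a.s. If $H$ is bounded
near $0$, the interval $(0,\delta]$ is negligible because $J\in L_1$. Otherwise,
near $0$ the function $H$ has constant sign and $K$ is nonincreasing. For
nonincreasing $f\ge0$ on $(0,\delta]$ and $0<\varepsilon<\delta$,
\begin{equation}\label{abel}
\Big|\int_\varepsilon^\delta Jf\,dt\Big|\le2\int_0^\delta f\,d\Psi.
\end{equation}
This is clear for $f=\I_{(0,u)}$, and the general case follows from
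$f=\int_0^\infty\I\{f>y\}\,dy$.

For large $j$ we have $\int_{I_j}K\,d\Psi\le a_jb_{j+1}$. So \eqref{diag} and
\eqref{abel} with $f=K$ show that the improper integral $\mu$ converges at $0$.
Taking $f=K\circ T_n$ and letting $\varepsilon\to0$, we get from Lemma~3 that
$\lim_{\delta\to0}\limsup_n|\int_0^\delta JH_n\,dt|=0$ a.s. This proves (a).

(b) We construct perturbations satisfying \eqref{sep} with one-point sets
$\mathcal N_m$. The assertion then follows from Lemma~4.

By Lemma~5, $K$ is unbounded near $0$. Changing the sign of $H$ if necessary, we
may assume that $H$ is nonincreasing and positive near $0$. At step $m$, choose
$\delta=2^{-l}$ so that $H>0$ on $(0,\delta]$ and this interval misses
$Z_1,\dots,Z_{m-1}$. Apply Lemma~5 with
$$
M=2m+2+\Psi(\delta)H(\delta/4).
$$
Put $t_*=2^{-\max\Lambda-1}$, and choose $\eta\in(0,t_*/2)$ with
$\Psi(\eta)H(t_*/2)\le1$. Let $Z_m=(\eta,\delta]$. Define
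$$
Q(u)=\max\{2^{-j(k)}:k\in\Lambda,\ \xi_k=1,\ 2^{-k-1}\le u\},
\qquad\max\emptyset=0.
$$
This is a nondecreasing right-continuous step function. It vanishes for $u<t_*$
and is less than $\delta$, and
$\E Q(u)\le\sum_{k:\,2^{-k-1}\le u}2^{-k-1}\le2u$.

Let $\tau_\pm(s)$ be the first point at which $\pm\psi$ attains its maximum on
$[\eta,\max\{\eta,s\}]$. The functions $\tau_\pm$ are nondecreasing. Since
$\psi(\tau_+(s))-\psi(\tau_-(s))$ is the oscillation of $\psi$ on that interval,
\begin{equation}\label{osc}
\psi(\tau_+(s))-\psi(\tau_-(s))\ge\max\{0,\Psi(s)-\Psi(\eta)\}.
\end{equation}
Put $\Phi_\pm(u)=\tau_\pm(Q(u))$ for $u<\delta$, and $\Phi_\pm(u)=\delta$ for
$u\ge\delta$. Let $\theta$ be uniform on $[1,2]$ and independent of $\{\xi_k\}$.
Define
$$
R_\pm(t)=\Phi_\pm(\theta t)\quad\mbox{on }[\eta,\delta],\qquad
R_\pm(t)=t\quad\mbox{elsewhere on }[0,1].
$$
These are distribution functions with $R_\pm(\eta)=\eta$ and
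$R_\pm(\delta)=\delta$. For $u\ge\eta$ we have $\E\Phi_\pm(u)\le\eta+2u\le3u$.
On $[\eta,\delta]$ the function
$$
\E R_\pm(t)=\frac1t\int_t^{2t}\E\Phi_\pm(u)\,du
$$
is absolutely continuous, with derivative at most $2\E\Phi_\pm(2t)/t\le12$ a.e.
Thus $R_\pm$ are perturbations on $Z_m$.

The function $\Delta=H\circ R_+^{-1}-H\circ R_-^{-1}$ is bounded and a.e.\
continuous, and it vanishes outside $Z_m$. Lemma~2, applied conditionally on
$R_\pm$, gives
\begin{equation}\label{lim}
L_n[R_+]-L_n[R_-]\to\int_0^1J\Delta\,ds\quad\mbox{a.s.}
\end{equation}
For $y>0$, let $t_y$ be the length of the interval $\{t\in(0,\delta]:H(t)>y\}$.
Since $\E R_\pm$ is continuous, $R_\pm$ a.s.\ has no jump at $t_y$. In that case
$\{s\in(0,\delta]:H(R_\pm^{-1}(s))>y\}$ is an interval with endpoints $0$ and
$R_\pm(t_y)$. By Fubini's theorem,
$$
\int_0^1J\Delta\,ds=\int_0^\infty\big[\psi(R_+(t_y))-\psi(R_-(t_y))\big]\,dy
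\quad\mbox{a.s.}
$$
By \eqref{osc} the integrand is nonnegative, and it is at least
$\Psi(Q(t_y))-\Psi(\eta)$ when $t_*\le t_y<\delta/2$. Also $Q(t_y)=0$ when
$t_y<t_*$, and $t_y\ge u$ implies $y<H(u/2)$. Therefore
$$
\int_0^1J\Delta\,ds\ge\int_0^\infty\Psi(Q(t_y))\,dy
-\Psi(\delta)H(\delta/4)-\Psi(\eta)H(t_*/2).
$$
If $\xi_k=1$ and $y<b_k$, then $t_y\ge2^{-k-1}$, and so $Q(t_y)\ge2^{-j(k)}$. The
selected $j(k)$ are distinct, whence
$$
\Psi(Q(t_y))\ge\sum_{k\in\Lambda}\xi_ka_{j(k)}\I\{y<b_k\}.
$$
The integral of the right-hand side over $y>0$ equals $W$. Hence
$\int_0^1J\Delta\,ds\ge2m+1$ with probability at least $3/4$. By \eqref{lim},
\eqref{sep} holds with $R_m=R_+$, $R_m'=R_-$ and $\mathcal N_m=\{n\}$ for any
sufficiently large $n$. Theorem~2 is proved.

\subsection{Proof of Theorem 3}
We first estimate counts of rare events. The stopping argument is of
Hoffmann-J{\o}rgensen type; for its use under $\varphi$-mixing, see Peligrad
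\cite{pel}.

\begin{lemma}
Let $\chi_1,\dots,\chi_n$ take values in $\{0,1\}$, have mean $t$, and be adapted
to a filtration $\mathcal G_0\subset\dots\subset\mathcal G_n$. Suppose that
$$
\P(\chi_{k+1}+\dots+\chi_{k+l}\ge1\,|\,\mathcal G_k)\le lt+1/4
\quad\mbox{for }0\le k<k+l\le n.
$$
Then $N=\sum_i\chi_i$ satisfies
$$
\E(N-16nt)_+^2\le6nt,\qquad\E(e^{N/2}|\mathcal G_0)\le e^{16nt+2}.
$$
\end{lemma}

\textsc{Proof.} The cases $t=0$ and $t>1/4$ are trivial. Otherwise put
$l=\lfloor1/(4t)\rfloor$, and split $\{1,\dots,n\}$ into
$\lceil n/l\rceil\le8nt+1$ consecutive blocks of length at most $l$. Let $N'$ be
the number of ones in a block, and let $\mathcal G$ be the $\sigma$-field
preceding that block. Conditioning at the time of the $r$th one in the block (at
its start if $r=0$), we get
$$
\P(N'\ge r+1|\mathcal G)\le\tfrac12\P(N'\ge r|\mathcal G),\qquad r\ge0.
$$
Consequently,
$$
\E(N'|\mathcal G)\le1,\quad
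\E(e^{N'/2}|\mathcal G)\le\sum_{r\ge0}(\sqrt e/2)^r<e^2,\quad
\E N'^2\le6\P(N'\ge1)\le6\E N'.
$$
The exponential bound follows by successive conditioning. If $n\le l$, then
$\E N^2\le6nt$. If $n>l$, there are at most $16nt$ blocks. Then $N-16nt$ is at
most the sum of the martingale differences $N'-\E(N'|\mathcal G)$, and this sum
has second moment at most $6nt$.\qed\vspace{2mm}

\textsc{Proof} of Lemma~1. We may assume $f\ge0$. For $f\le M$ we use the
martingale argument of \cite{bhk}. Along each residue class modulo $m$, the
variables $f(X_i)-\E(f(X_i)|\mathcal F_1^{i-m})$ are bounded martingale
differences, so their averages tend to $0$ a.s. Also
$|\E(f(X_i)|\mathcal F_1^{i-m})-\E f(X_1)|\le M\varphi(m)$. Letting $m\to\infty$
settles the bounded case.

Now fix $m$ with $\varphi(m)\le1/4$, and let $M\ge1$. Let $Y_1,Y_2,\dots$ be the
variables $f(X_i)\I\{f(X_i)>M\}$ along one residue class modulo $m$. Since
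$\E Y_1\to0$ as $M\to\infty$, it suffices to show that
\begin{equation}\label{128}
\limsup_n\frac1n\sum_{i\le n}Y_i\le128\,\E Y_1\quad\mbox{a.s.}
\end{equation}
For $j,k\ge0$ put $t_j=\P(Y_1>2^j)$ and $N_{jk}=\#\{i\le2^k:Y_i>2^j\}$. Then
$\sum_j2^jt_j\le2\E Y_1$. By the Borel--Cantelli lemma, a.s.\ $N_{kk}=0$ for all
large $k$. For such $k$,
$$
2^{-k}\sum_{i\le2^k}Y_i\le2\sum_{j<k}2^{j-k}N_{jk}\le64\,\E Y_1+2D_k,
$$
where $D_k=\sum_{j<k}2^{j-k}(N_{jk}-16\cdot2^kt_j)_+$. By Lemma~6,
$$
(\E D_k^2)^{1/2}\le\sqrt6\sum_{j<k}2^{(j-k)/2}(2^jt_j)^{1/2}.
$$
The right-hand side is the convolution of a summable sequence with a square
summable one. Hence $\sum_k\E D_k^2<\infty$ and $D_k\to0$ a.s. As $Y_i\ge0$, this
gives \eqref{128}.\qed\vspace{2mm}

Lemma~1, applied to $\{U_i\}$, yields \eqref{K}, which is all that the proofs of
parts (a) used. Under (i),
$|L_n-\mu_n|\le\|J_n\|_1\sup_t|H(T_n(t))-H(t)|\to0$ a.s., as in \cite{bakl}.
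Theorem~3 is proved.

\subsection{Proof of Theorem 4}
Put $Y_i=H(U_i)$, $t_y=\P(Y_1>y)$ and $N_n(y)=\#\{i\le n:Y_i>y\}$. Then
$L_n=\int_0^\infty\psi(N_n(y)/n)\,dy$ and $N_n(y)/n\le G_n(t_y)$. Condition
\eqref{side} says that $\int_0^\infty\psi(\lambda t_y)\,dy<\infty$ for all
$\lambda\ge1$. By Lemma~2, applied to $\min\{H,M\}$, the SLLN is equivalent to
\begin{equation}\label{tail}
\lim_{M\to\infty}\limsup_n\int_M^\infty\psi(N_n(y)/n)\,dy=0\quad\mbox{a.s.}
\end{equation}
Fix $m$ with $\varphi(m)\le1/4$ and $\varphi^*(m)\le1/4$.

{\it Necessity.} The integral in \eqref{tail} is at least $\psi(1/n)(Y_n-M)_+$,
so \eqref{tail} gives $\psi(1/n)Y_n\to0$ a.s. The rest is the usual
Borel--Cantelli argument for $\varphi$-mixing events. Put
$A_n=\{\psi(1/n)Y_n>\varepsilon\}$, and take $n_0$ with
$\P(\bigcup_{n\ge n_0}A_n)\le1/4$. For $n\ge n_0$, the event
$A_n\setminus\bigcup_{r\ge1}A_{n+rm}$ has probability at least $\P(A_n)/2$. These
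events are disjoint within each residue class modulo $m$. Hence
$\sum_{n\ge n_0}\P(A_n)\le2m$.

{\it Sufficiency.} Let $i\le n$ and $0<s\le1$. Split the indices in
$\{1,\dots,n\}$ at distance at least $m$ from $i$ into at most $2m$ progressions
of step $m$, each lying on one side of $i$. Read each progression away from $i$.
Lemma~6 applies to the indicators $\I\{U_{i'}\le s\}$ along it, with
$\mathcal G_0=\sigma(U_i)$. So their sum exceeds $34ns$ with conditional
probability at most $e^{2-ns}$. Fewer than $2m$ indices are left out, whence
$$
\P(G_n(s)>70ms\,|\,U_i)\le2me^{2-ns}.
$$
(For $ns<1$ this bound is trivial.) Put $\lambda=140m$. Since
$G_n(s)\le2G_{2^ri}(s)$ for $2^{r-1}i\le n\le2^ri$,
$$
\P\Big(\sup_{n\ge i}G_n(s)>\lambda s\,\Big|\,U_i\Big)
\le2me^2\sum_{r\ge1}e^{-2^ris}.
$$
The sum of the right-hand side over $i\ge1$ is at most $2me^2/s$.

Fix $\varepsilon>0$ and put $s_j=2^{-j}$, $j\ge0$. Let $B_j$ be the event that
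$\psi(2\lambda s_j)Y_i>\varepsilon$ and $G_n(s_j)>\lambda s_j$ for some pair
$i\le n$. By the last estimate,
$$
\P(B_j)\le2me^2\,2^j\,\P\big(\psi(2\lambda s_j)Y_1>\varepsilon\big).
$$
These bounds are summable by \eqref{max} and Cauchy condensation, so a.s.\ only
finitely many $B_j$ occur. Moreover, $G_n(s_j)\to s_j$ a.s.\ for each $j$. Put
$Y_n^*=\max_{i\le n}Y_i$. Then a.s., for all large $n$ and all $j\ge0$,
$$
G_n(s_j)>\lambda s_j\quad\Longrightarrow\quad
\psi(2\lambda s_j)Y_n^*\le\varepsilon.
$$

Fix such an $n$. If no $j$ satisfies $G_n(s_j)>\lambda s_j$, then
$G_n(t)\le2\lambda t$ for all $t$. Otherwise let $j\ge1$ be the least such index.
For $t>s_j$ we still have $G_n(t)\le2\lambda t$. For $t\le s_j$ we have
$G_n(t)\le G_n(s_{j-1})\le2\lambda s_j$, and so $\psi(G_n(t))Y_n^*\le\varepsilon$.
Since $N_n(y)=0$ for $y\ge Y_n^*$, in both cases
$$
\int_M^\infty\psi(N_n(y)/n)\,dy\le\int_M^\infty\psi(2\lambda t_y)\,dy+\varepsilon.
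$$
Letting $M\to\infty$ and then $\varepsilon\to0$ gives \eqref{tail}. Theorem~4 is
proved.

\end{document}
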